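\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\e}{\textnormal{e}}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\title{R\'enyi Capacity and Shannon Information\\ in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi capacity of a family of distributions equals its cutoff rate at
order $1/2$, its Shannon capacity at order $1$ and its minimax regret at
order $\infty$. For normal distributions with identity covariance, it depends
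only on the geometry of the set of means.

We determine the R\'enyi capacity of such a family within a factor $2$ in
terms of Shannon information, for every positive order, every dimension and
every set of means. For $\alpha>1$ and any finitely supported input, the
information of order $\alpha$ is at most the Shannon information averaged over
a noise standard deviation that is uniform on $[1/\alpha,1]$, and at least
half of this average. Orthogonal signals of every rate attain the upper bound
asymptotically. A companion result for $\alpha<1$ shows that the cutoff rate
of every constellation is within $3$~dB of its capacity. At order $\infty$ we
obtain the expected supremum of any centred Gaussian process within a factor
$2$, and we deduce that the best constant in Dudley's entropy bound and in
Fernique's majorizing measure bound is $2\sqrt2$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon} capacity measures the size of a family of
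distributions, and so does the minimax regret of universal coding. Both are
values of a single function, the R\'enyi capacity, which is the radius of the
family in R\'enyi divergence of order $\alpha$. The remaining orders govern
error exponents and strong converse exponents \cite{Csiszar1995}. Van Erven
and Harremo\"es \cite{VanErvenHarremoes2014} proved that capacity and radius
agree at all orders for finite sample spaces, and Nakibo\u{g}lu
\cite{Nakiboglu2019} removed the restriction on the sample space for positive
orders. These minimax theorems leave open how large the common value is, and
how the values at different orders are related.

At order $1$ the size is described by metric entropy
\cite{HausslerOpper1997,YangBarron1999}. At order $\infty$ one needs the
theory of suprema of random processes. For Gaussian location families,
Mourtada \cite{Mourtada2023} characterized these two orders up to universal
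constants, using covering numbers and local Gaussian widths. Gaussian widths
are in turn bounded by the integrals of Dudley \cite{Dudley1967} and Fernique
\cite{Fernique1975}, and Talagrand \cite{Talagrand1987} showed that the latter
is tight up to a universal constant.

Two recent lines of work are closest to ours. Liu \cite{Liu2025,Liu2026}
showed that optimal transport to a Gaussian distribution, with or without an
information constraint, is equivalent to a rate-distortion integral, again up
to universal constants. Zadik \cite{Zadik2026} reproved Talagrand's theorem by
showing that the Gaussian width is at least half the area under any curve of
minimum mean square errors. Sibson's information of order $\alpha$ for the
Gaussian channel is studied in \cite{MilanianDytsoCardone2026}.

In this paper we treat all positive orders for Gaussian location families,
with an optimal constant on one side and a gap of at most $2$ between the two
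sides. The upper bound uses a comparison between channels in place of
chaining.

\subsection{The Order as a Random Noise Level}

Let $P_\theta=\normal(\theta,I_n)$ for $\theta\in\reals^n$. An \emph{input
distribution} is a finitely supported distribution $\nu$ on $\reals^n$. Its
\emph{information of order} $\alpha\in(0,\infty]$, in the sense of Augustin
and Csisz\'ar \cite{Csiszar1995}, is
\begin{equation*}
  I_\alpha(\nu)=\inf_Q\sum_\theta\nu(\theta)D_\alpha(P_\theta\|Q).
\end{equation*}
The R\'enyi capacity of a set $\Theta\subseteq\reals^n$ is the supremum of
$I_\alpha(\nu)$ over input distributions on $\Theta$. It equals the
\emph{minimax redundancy}
\begin{equation*}
  R_\alpha(\Theta)=\inf_Q\sup_{\theta\in\Theta}D_\alpha(P_\theta\|Q).
\end{equation*}
If $X\sim\nu$ and $Z\sim P_0$ are independent, the Shannon information at
signal-to-noise ratio $t$ is
\begin{equation*}
  J_\nu(t)=I(X;\sqrt t\,X+Z).
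\end{equation*}
For a function $F$ of the signal-to-noise ratio, define
\begin{equation}\label{eqn:average}
  \avg{F}{\alpha}=
  \begin{cases}
    F(\alpha) & \text{for $\alpha\in(0,1]$,}\\[1ex]
    \displaystyle\frac{1}{1-1/\alpha}\int_{1/\alpha}^1F(\sigma^{-2})\der\sigma
      & \text{for $\alpha\in(1,\infty]$.}
  \end{cases}
\end{equation}
In both cases the average signal-to-noise ratio is $\alpha$. Our main result
is the following.

\begin{theorem}[R\'enyi and Shannon Information]\label{thm:main}
For any dimension $n$ and any input distribution $\nu$ on $\reals^n$,
\begin{align}
  \tfrac12\avg{J_\nu}{\alpha}\leq I_\alpha(\nu)&\leq\avg{J_\nu}{\alpha}
    &&\text{for $\alpha\in[1,\infty]$,}\label{eqn:mainlarge}\\
  \avg{J_\nu}{\alpha}\leq I_\alpha(\nu)
    &\leq\tfrac{\e}{\e-1}\avg{J_\nu}{\alpha}
    &&\text{for $\alpha\in(0,1]$.}\label{eqn:mainsmall}
\end{align}
\end{theorem}

The two constants that equal $1$ are optimal at every order. We do not
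determine the best values of the other two, although we show that at order
$\infty$ the constant $1/2$ cannot be raised above $2/\pi$.

\begin{example}
Let $2\leq\alpha<\infty$, and suppose that $J_\nu(t)/J_\nu(1)$ is of order
$t^\kappa$ on $[1,\alpha^2]$. Then $I_\alpha(\nu)/I_1(\nu)$ is of order $1$,
$\ln\alpha$ or $\alpha^{2\kappa-1}$, according as $\kappa$ is less than, equal
to or greater than $1/2$.
\end{example}

\subsection{Special Orders}

At order $1/2$ the R\'enyi capacity is the \emph{cutoff rate}
\begin{equation*}
  R_{1/2}(\Theta)=\sup_\nu\Big(-\ln\sum_{\theta,\eta}\nu(\theta)\nu(\eta)
    \e^{-|\theta-\eta|^2/8}\Big).
\end{equation*}
It is classical that the cutoff rate is half the capacity in the limit of weak
signals \cite{Gallager1968}, which corresponds to a loss of $3$~dB in power.
By \eqref{eqn:mainsmall}, no constellation loses more than this at any signal
strength:
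\begin{equation}\label{eqn:threedB}
  R_{1/2}(\Theta)\leq R_1(\Theta)\leq R_{1/2}(\sqrt2\,\Theta).
\end{equation}

At order $\infty$ the R\'enyi capacity is the \emph{minimax regret}. If the
signals are scaled down, its leading term is given by the \emph{Gaussian
width} $W(\Theta)=\E\sup_{\theta\in\Theta}\theta\cdot Z$, and
\eqref{eqn:mainlarge} becomes
\begin{equation}\label{eqn:width}
  W(\Theta)\leq\sup_\nu\int_0^\infty I(X;X+\sigma Z)\der\sigma\leq2W(\Theta).
\end{equation}
The second of these inequalities is Zadik's \cite{Zadik2026}. The first, with
its optimal constant, appears to be new. It implies Dudley's bound in the form
\begin{equation}\label{eqn:dudley}
  W(\Theta)\leq2\sqrt2\int_0^\infty\sqrt{\ln N(\Theta,r)}\der r,
\end{equation}
where $N(\Theta,r)$ is the least number of closed balls of radius $r$ that
cover $\Theta$. Textbook versions of \eqref{eqn:dudley} have constants such as
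$12$ \cite{BoucheronLugosiMassart2013} or $4\sqrt2$ \cite{Lifshits1995}, with
slightly varying conventions for $N$. We show that $2\sqrt2$ is the best
possible constant. To our knowledge it had not been identified before.

\subsection{Outline}

Section~\ref{sec:definitions} fixes notation and collects known facts.
Section~\ref{sec:large} proves \eqref{eqn:mainlarge}, and
Section~\ref{sec:small} proves \eqref{eqn:mainsmall}. In
Section~\ref{sec:minimax} we pass from input distributions to sets, which
gives the results on capacity and on Gaussian processes.
Section~\ref{sec:counterexamples} contains the examples that rule out better
constants.

\begin{table}[t]
\fbox{\begin{minipage}{0.97\textwidth}
\centerline{\large\textbf{Summary}}
\medskip
All statements concern $P_\theta=\normal(\theta,I_n)$ and finitely supported
inputs. No constant depends on $n$.
\medskip

\textit{Orders $\alpha>1$ (Thms~\ref{thm:upper}, \ref{thm:lower},
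Corollary~\ref{cor:half}):}
$\ \frac12\avg{J_\nu}{\alpha}\leq I_\alpha(\nu)\leq\avg{J_\nu}{\alpha}$.
\smallskip

\textit{Orders $0<\alpha\leq1$ (Thms~\ref{thm:trade}, \ref{thm:distortion}):}
$\ J_\nu(\alpha)\leq I_\alpha(\nu)\leq\frac{\e}{\e-1}J_\nu(\alpha)$.
\smallskip

\textit{Capacity (Thm~\ref{thm:capacity}, Corollary~\ref{cor:threedB}):} For
every $\alpha\in(0,\infty]$ and every set of means, a rate-distortion formula
gives $R_\alpha$ within a factor $3.17$. The cutoff rate is within $3$~dB of
capacity.
\smallskip

\textit{Centred Gaussian processes (Thms~\ref{thm:width}, \ref{thm:dudley}):}
Shannon information gives the expected supremum within a factor $2$. The
bounds of Dudley and Fernique hold with the constant $2\sqrt2$, and with no
smaller one.
\end{minipage}}
\end{table}

\section{Definitions and Basic Properties}\label{sec:definitions}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $p_\theta$ is the
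Lebesgue density of $P_\theta$. Sums over $\theta$ or $\eta$ run over the
support of $\nu$, and $H(\nu)$ is the Shannon entropy of $\nu$. Sets of means
are assumed to be non-empty. We drop the subscript $\nu$ when the input
distribution is fixed.

The first argument of a R\'enyi divergence of order $\alpha\neq1$ will always
be a distribution $P$ with a positive Lebesgue density $p$. If $q$ is the
density of the absolutely continuous part of $Q$, then
\begin{equation}\label{eqn:powermean}
  D_\alpha(P\|Q)=-\ln\|q/p\|_{1-\alpha}\qquad\text{for $\alpha\in(0,\infty)$,}
\end{equation}
where $\|g\|_a=(\E_Pg^a)^{1/a}$ for $a\neq0$ and $\|g\|_0=\exp(\E_P\ln g)$.
Furthermore, $D_\infty(P\|Q)$ is the essential supremum of $\ln(p/q)$, and we
write $D$ for Kullback-Leibler divergence. R\'enyi divergence is nondecreasing
in $\alpha$ and convex in $Q$ \cite[Thms~3, 12]{VanErvenHarremoes2014}, and
\begin{equation}\label{eqn:normal}
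  D_\alpha(P_\theta\|P_\eta)=\tfrac{\alpha}{2}|\theta-\eta|^2
  \qquad\text{for $\alpha\in(0,\infty)$.}
\end{equation}
At order $1$ we have $I_1(\nu)=J(1)$.

The \emph{minimum mean square error}
\begin{equation*}
  m(t)=\E\big|X-\E[X\mid\sqrt t\,X+Z]\big|^2
\end{equation*}
is continuous and nonincreasing, and tends to $0$ as $t\to\infty$. Guo, Shamai
and Verd\'u \cite{GuoShamaiVerdu2005} proved that
\begin{equation}\label{eqn:immse}
  J(t)=\frac12\int_0^tm(s)\der s.
\end{equation}
In particular $J$ is concave. It also satisfies
\begin{equation}\label{eqn:trivial}
  J(t)\leq\min\big\{H(\nu),\tfrac t2\E|X|^2\big\}.
\end{equation}

Finitely supported inputs are enough to compute the minimax redundancy of any
set:

\begin{proposition}[\cite{Csiszar1995,VanErvenHarremoes2014,Nakiboglu2019}]
\label{prop:minimax}
For any $\Theta\subseteq\reals^n$ and $\alpha\in(0,\infty]$ we have
$R_\alpha(\Theta)=\sup_\nu I_\alpha(\nu)$, where $\nu$ ranges over the input
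distributions on $\Theta$.
\end{proposition}

\begin{IEEEproof}
Clearly $I_\alpha(\nu)\leq R_\alpha(\Theta)$. By
\cite[Thm~1]{Nakiboglu2019}, the minimax redundancy of any family is the
supremum of Sibson's information over finitely supported priors. Hence
$R_\alpha(\Theta)$ is the supremum of $R_\alpha(F)$ over finite
$F\subseteq\Theta$. For such an $F$, consider the vectors $d\in\reals^F$ for
which some $Q$ satisfies $D_\alpha(P_\theta\|Q)\leq d_\theta$ for all
$\theta\in F$. They form a non-empty convex set that is disjoint from the open
orthant $\{d\mid\max_\theta d_\theta<R_\alpha(F)\}$. The normal of a
separating hyperplane can be scaled to a distribution $\nu$ on $F$, and then
$I_\alpha(\nu)\geq R_\alpha(F)$.
\end{IEEEproof}

\section{Orders Larger than One}\label{sec:large}

The upper bound in \eqref{eqn:mainlarge} will be obtained by differentiating
with respect to the order. The derivative is the Shannon information of a
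channel that is not Gaussian, so we first show how to compare this channel
with a Gaussian one. We then turn to the lower bound, which rests on a
suboptimal estimator.

\subsection{A Comparison of Channels}

Multiplying all output densities of the Gaussian channel by the same
log-concave function, and renormalizing each of them, can only lose
information:

\begin{theorem}[Comparison]\label{thm:comparison}
Let $\phi\colon\reals^n\to\reals$ be convex and smooth, with bounded
derivatives of every positive order. Let $V_\theta$ be the distribution with
density proportional to $\e^{-\phi}p_\theta$. If $X$ has an input distribution
$\nu$ and $Y$ has conditional distribution $V_X$, then
\begin{equation*}
  I(X;Y)\leq I(X;X+Z).
\end{equation*}
\end{theorem}

For two inputs, a comparison of this kind is known in differential privacy
\cite{GopiLeeLiu2022}. Our proof uses that heat flow preserves log-concavity,
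as does the proof of Caffarelli's contraction theorem by Kim and Milman
\cite{KimMilman2012}. It is also related to the result of Aishwarya and Li
\cite{AishwaryaLi2024} that contracting the input of a Gaussian channel
reduces its mutual information.

\begin{IEEEproof}
We interpolate between the two channels by observing a part of each. Let
$g_\theta(y)=c_\theta\e^{\theta\cdot y-\phi(y)}$ be the density of $V_\theta$
with respect to $P_0$. For $s,t\in[0,1]$ and $y,z\in\reals^n$, put
\begin{equation*}
  h_\theta(s,y)=\E g_\theta(y+\sqrt{1-s}\,Z),\qquad
  L_\theta=h_\theta(s,y)\,\e^{\theta\cdot z-t|\theta|^2/2}.
\end{equation*}
Then $(\partial_s+\frac12\Delta_y)L_\theta
=(\partial_t+\frac12\Delta_z)L_\theta=0$. Write
$\bar L=\sum_\theta\nu(\theta)L_\theta$ and
\begin{equation*}
  \Psi=\sum_\theta\nu(\theta)L_\theta\ln L_\theta-\bar L\ln\bar L.
\end{equation*}
Let $F(s,t)$ be the expectation of $\Psi$ when $y\sim\normal(0,sI_n)$ and
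$z\sim\normal(0,tI_n)$ are independent. Since $h_\theta(1,\cdot)=g_\theta$ and
$h_\theta(0,0)=1$, we have
\begin{equation*}
  F(1,0)=I(X;Y),\qquad F(0,1)=I(X;X+Z).
\end{equation*}

Completing the square shows that
\begin{equation}\label{eqn:square}
  h_\theta(s,y)=c_\theta\,\e^{\theta\cdot y+(1-s)|\theta|^2/2}\,
    G_s\big(y+(1-s)\theta\big),\qquad\text{where }
  G_s(x)=\E\e^{-\phi(x+\sqrt{1-s}\,Z)}.
\end{equation}
The derivatives of $\ln G_s$ of any positive order are bounded, uniformly in
$s$. Thus $\Psi$ and its derivatives grow at most exponentially in $(y,z)$, so
$F$ is continuously differentiable and we may differentiate under the
expectation. With $a_\theta=\nabla_y\ln h_\theta(s,y)$, the chain rule gives
\begin{align*}
  \big(\partial_s+\tfrac12\Delta_y\big)\Psi
  &=\frac12\sum_\theta\nu(\theta)L_\theta|a_\theta|^2
    -\frac{1}{2\bar L}\Big|\sum_\theta\nu(\theta)L_\theta a_\theta\Big|^2\\
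  &=\frac{1}{4\bar L}\sum_{\theta,\eta}\nu(\theta)\nu(\eta)L_\theta L_\eta
    |a_\theta-a_\eta|^2.
\end{align*}
The same formula holds for $(\partial_t+\frac12\Delta_z)\Psi$, with
$\nabla_z\ln L_\theta=\theta$ in place of $a_\theta$. Therefore
\begin{equation}\label{eqn:interpolation}
  \frac{\mathrm{d}}{\mathrm{d}s}F(s,1-s)
  =\E\Big[\frac{1}{4\bar L}\sum_{\theta,\eta}\nu(\theta)\nu(\eta)
    L_\theta L_\eta\big(|a_\theta-a_\eta|^2-|\theta-\eta|^2\big)\Big].
\end{equation}

Fix $s<1$ and $y$. By \eqref{eqn:square},
$a_\theta=\theta+\nabla\ln G_s(y+(1-s)\theta)$. As a function of
$\theta\in\reals^n$, this has the symmetric Jacobian
$I_n+(1-s)\nabla^2\ln G_s$. Convolutions of log-concave functions are
log-concave \cite{Prekopa1973}, so $\nabla^2\ln G_s\preceq0$. On the other
hand, $G_s(x)\exp(|x|^2/(2(1-s)))$ is the Laplace transform of a positive
measure and hence log-convex, so $(1-s)\nabla^2\ln G_s\succeq-I_n$. The
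Jacobian thus lies between $0$ and $I_n$, which implies
$|a_\theta-a_\eta|\leq|\theta-\eta|$. It follows that
\eqref{eqn:interpolation} is nonpositive, and $F(1,0)\leq F(0,1)$.
\end{IEEEproof}

\subsection{The Upper Bound: Varying the Order}

\begin{theorem}[Upper Bound]\label{thm:upper}
For any input distribution $\nu$ and any $\alpha\in(1,\infty]$,
\begin{equation*}
  \Big(1-\frac1\alpha\Big)I_\alpha(\nu)
    \leq\int_{1/\alpha}^1I(X;X+\sigma Z)\der\sigma.
\end{equation*}
\end{theorem}

The distribution $Q$ in the proof is an $(\alpha,\lambda)$-mixture of the
$P_\theta$ in the terminology of \cite{VanErvenHarremoes2014}, with suitably
chosen weights.

\begin{IEEEproof}
For $\sigma\in(0,1]$ and a real vector $u=(u_\theta)$, define
\begin{equation*}
  r(y)=\Big(\sum_\theta\nu(\theta)
    \big(\e^{u_\theta}p_\theta(y)\big)^{1/\sigma}\Big)^{\sigma},\qquad
  \Phi(\sigma,u)=\ln\int r\der y-\sum_\theta\nu(\theta)u_\theta.
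\end{equation*}
Let $Q$ have density $q=r/\int r\der y$, and let
\begin{equation*}
  \rho_y(\theta)=\nu(\theta)\big(\e^{u_\theta}p_\theta(y)/r(y)\big)^{1/\sigma},
\end{equation*}
which is a distribution on $\theta$ for each $y$. Direct differentiation gives
$\partial_\sigma\ln r(y)=-D(\rho_y\|\nu)$ and
$\partial\ln r(y)/\partial u_\theta=\rho_y(\theta)$. These derivatives are
bounded, so
\begin{equation}\label{eqn:partials}
  \partial_\sigma\Phi=-\int D(\rho_y\|\nu)\,q(y)\der y,\qquad
  \frac{\partial\Phi}{\partial u_\theta}
    =\int\rho_y(\theta)\,q(y)\der y-\nu(\theta).
\end{equation}

The function $\Phi$ does not change when the same constant is added to all
$u_\theta$, and
\begin{equation*}
  \Phi(\sigma,u)\geq\max_\theta\big(u_\theta+\sigma\ln\nu(\theta)\big)
    -\sum_\theta\nu(\theta)u_\theta.
\end{equation*}
The right-hand side tends to infinity with
$\max_\theta u_\theta-\min_\theta u_\theta$. Hence the minimum
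$\Phi^*(\sigma)=\min_u\Phi(\sigma,u)$ is attained. By \eqref{eqn:partials} we
have $|\partial_\sigma\Phi|\leq\max_\theta\ln(1/\nu(\theta))$ for every $u$,
so $\Phi^*$ is Lipschitz. Also, $\Phi^*(1)\leq\Phi(1,0)=0$.

Now fix $\sigma<1$ and take a minimizer $u$, shifted so that $q=r$. Give
$(X,Y)$ the joint density $\rho_y(\theta)q(y)$. The second derivative listed
in \eqref{eqn:partials} vanishes at $u$, so $X\sim\nu$, and then the first one
equals $-I(X;Y)$. The conditional density of $Y$ given $X=\theta$ is
\begin{equation}\label{eqn:tilted}
  \e^{u_\theta/\sigma}p_\theta^{1/\sigma}q^{1-1/\sigma}.
\end{equation}
As a function of $y$, this is proportional to $\e^{-\phi}p_{\theta/\sigma}$,
where
\begin{equation*}
  \phi(y)=\Big(\frac1\sigma-1\Big)\ln\frac{q(y)}{p_0(y)}
  =(1-\sigma)\ln\sum_\eta\nu(\eta)
    \e^{(u_\eta+\eta\cdot y-|\eta|^2/2)/\sigma}.
\end{equation*}
This function is convex and has bounded derivatives of every positive order.
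Theorem~\ref{thm:comparison}, applied to the input $X/\sigma$, therefore gives
\begin{equation*}
  -\partial_\sigma\Phi(\sigma,u)=I(X;Y)\leq J(\sigma^{-2}).
\end{equation*}
The function $\Phi(\cdot,u)$ lies above $\Phi^*$ and touches it at $\sigma$.
So the two have the same derivative there if $\Phi^*$ is differentiable at
$\sigma$, which is the case for almost all $\sigma$. Integration yields
\begin{equation}\label{eqn:integrated}
  \Phi^*(\sigma)\leq\int_\sigma^1J(x^{-2})\der x
  \qquad\text{for all $\sigma\in(0,1)$.}
\end{equation}

It remains to relate $\Phi^*$ to $I_\alpha$. For finite $\alpha$, take
$\sigma=1/\alpha$. Since \eqref{eqn:tilted} integrates to $1$, we have
$(\alpha-1)D_\alpha(P_\theta\|Q)=-\alpha u_\theta$, and thus
\begin{equation*}
  (1-\sigma)I_\alpha(\nu)\leq-\sum_\theta\nu(\theta)u_\theta=\Phi^*(\sigma).
\end{equation*}
Together with \eqref{eqn:integrated}, this proves the theorem for finite
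$\alpha$. For $\alpha=\infty$, take any $\sigma\in(0,1)$. The inequality
$q\geq\nu(\theta)^\sigma\e^{u_\theta}p_\theta$ shows that
$I_\infty(\nu)\leq\Phi^*(\sigma)+\sigma H(\nu)$, and we let
$\sigma\downarrow0$ in \eqref{eqn:integrated}.
\end{IEEEproof}

\subsection{The Lower Bound: A Mismatched Estimator}

For finite $\alpha>1$, we can use \eqref{eqn:immse} and an integration by
parts to write the upper bound as
\begin{equation*}
  \avg{J}{\alpha}=J(1)+(\alpha-1)\int_0^1
    m\Big(\big(\alpha-(\alpha-1)w\big)^2\Big)\,w\der w.
\end{equation*}
Replacing one $\alpha$ by $\alpha/w$ turns this into a lower bound:

\begin{theorem}[Lower Bound]\label{thm:lower}
For any input distribution $\nu$ and any $\alpha\in(1,\infty)$,
\begin{equation}\label{eqn:lower}
  I_\alpha(\nu)\geq J(1)+(\alpha-1)\int_0^1
    m\Big(\big(\tfrac{\alpha}{w}-(\alpha-1)w\big)^2\Big)\,w\der w.
\end{equation}
\end{theorem}

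The idea of integrating the error of a suboptimal estimator, and comparing the
result with the minimum mean square error, is taken from Zadik
\cite{Zadik2026}, who applies it to maximum likelihood. Our estimator is a
Bayes filter that expects the signal from time $0$, whereas the signal only
starts at time $\alpha(\alpha-1)$. Its error is computed as in Verd\'u's work
on mismatched estimation \cite{Verdu2010}.

\begin{IEEEproof}
Let $Q$ be any distribution for which $f(\theta)=D_\alpha(P_\theta\|Q)$ is
finite on the support of $\nu$. We need to show that $\E f(X)$ is at least the
right-hand side of \eqref{eqn:lower}. Put $k=\alpha(\alpha-1)$, and for
$t\geq\alpha^2$ define
\begin{align*}
  \Lambda(t,y)&=\sum_\theta\nu(\theta)
    \exp\big(\theta\cdot y-\tfrac12(t-k)|\theta|^2-(\alpha-1)f(\theta)\big),\\
  Y_t&=(t-k)X+\sqrt t\,Z,\\
  \ell(t)&=\E\ln\Lambda(t,Y_t)-\tfrac12(t-k)\E|X|^2.
\end{align*}
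The observation $Y_t$ has signal-to-noise ratio $\tau(t)=(t-k)^2/t$, which
satisfies $\tau(\alpha^2)=1$ and $\tau'(t)=1-k^2/t^2$. We will bound the
initial value of $\ell$, its derivative, and its later values.

First, let
$r=\big(\sum_\theta\nu(\theta)\e^{-(\alpha-1)f(\theta)}p_\theta^\alpha
\big)^{1/\alpha}$. The definition of $f$ means that
$\int r^\alpha q^{1-\alpha}\der y=1$, so $\int r\der y\leq1$ by H\"older's
inequality. Let $Y=X+Z$, with density $\bar p$. Then $Y_{\alpha^2}=\alpha Y$
and $\Lambda(\alpha^2,\alpha y)=(r(y)/p_0(y))^\alpha$. By Jensen's inequality,
\begin{equation*}
  \E\ln\frac{r(Y)}{p_0(Y)}\leq\E\ln\frac{\bar p(Y)}{p_0(Y)}
    =\tfrac12\E|X|^2-J(1),
\end{equation*}
and therefore
\begin{equation}\label{eqn:initial}
  \ell(\alpha^2)\leq-\alpha J(1).
\end{equation}

Secondly, $(\partial_t+\frac12\Delta)\Lambda=0$ implies that
$(\partial_t+\frac12\Delta)\ln\Lambda=-\frac12|\nabla\ln\Lambda|^2$. The
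derivatives of $\ln\Lambda$ are bounded, so we may differentiate under the
expectation. In terms of the estimator $\hat X_t=\nabla\ln\Lambda(t,Y_t)$, the
result is
\begin{equation}\label{eqn:slope}
  \ell'(t)=\E\big[X\cdot\hat X_t-\tfrac12|\hat X_t|^2-\tfrac12|X|^2\big]
    =-\tfrac12\E|X-\hat X_t|^2\leq-\tfrac12m(\tau(t)).
\end{equation}

Thirdly, for any numbers $b_\theta$ and any distribution $\rho$, Jensen's
inequality gives
\begin{equation}\label{eqn:gibbs}
  \ln\sum_\theta\nu(\theta)\e^{b_\theta}
    \geq\sum_\theta\rho(\theta)b_\theta-D(\rho\|\nu).
\end{equation}
We apply this to $\ln\Lambda(t,Y_t)$, with $\rho$ the conditional distribution
of $X$ given $Y_t$, and take expectations. Since
$\E[X\cdot Y_t]=(t-k)\E|X|^2$, the quadratic terms cancel and we obtain
\begin{equation}\label{eqn:terminal}
  \ell(t)\geq-(\alpha-1)\E f(X)-J(\tau(t)).
\end{equation}

By \eqref{eqn:immse} and \eqref{eqn:slope}, the derivative of
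$\ell(t)+J(\tau(t))$ is at most $-k^2m(\tau(t))/(2t^2)$. By
\eqref{eqn:initial} this function starts at or below $-(\alpha-1)J(1)$, and by
\eqref{eqn:terminal} it never falls below $-(\alpha-1)\E f(X)$. Consequently,
\begin{equation*}
  (\alpha-1)\E f(X)\geq(\alpha-1)J(1)
    +\int_{\alpha^2}^\infty\frac{k^2}{2t^2}\,m(\tau(t))\der t.
\end{equation*}
The substitution $t=\alpha^2/w^2$ completes the proof.
\end{IEEEproof}

The two bounds never differ by more than a factor $2$:

\begin{corollary}\label{cor:half}
For any input distribution $\nu$ and any $\alpha\in(1,\infty]$ we have
$I_\alpha(\nu)\geq\frac12\avg{J}{\alpha}$.
\end{corollary}

\begin{IEEEproof}
Suppose first that $\alpha<\infty$. By \eqref{eqn:immse}, both
$\avg{J}{\alpha}$ and the right-hand side of \eqref{eqn:lower} are integrals
of $m$ against nonnegative weights. Since $m$ decreases to $0$, it is a
nonnegative mixture of indicator functions of intervals $[0,s^2)$ with $s>0$.
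It is thus enough to compare the two integrals for one such indicator. Call
their values $A/2$ and $B/2$, respectively. We have to show that $B\geq A/2$.

The number $A$ is the average \eqref{eqn:average} of $t\mapsto\min\{t,s^2\}$,
which evaluates to
\begin{equation}\label{eqn:A}
  A=\begin{cases}
    s^2 & \text{if $s\leq1$,}\\
    \alpha-(\alpha-s)^2/(\alpha-1) & \text{if $1\leq s\leq\alpha$,}\\
    \alpha & \text{if $s\geq\alpha$.}
  \end{cases}
\end{equation}
If $s\leq1$, then $B=s^2=A$. Otherwise, let $w\in(0,1)$ solve
$\alpha/w-(\alpha-1)w=s$. Then $B=1+(\alpha-1)(1-w^2)=sw$, so that
\begin{equation*}
  B+(\alpha-1)B^2/s^2=\alpha.
\end{equation*}
The left-hand side is increasing in $B\geq0$. It therefore suffices to verify
that
\begin{equation*}
  \frac A2+\frac{\alpha A^2}{4s^2}\leq\alpha.
\end{equation*}
For $s\geq\alpha$ the left-hand side is at most $3\alpha/4$. For
$1<s\leq\alpha$, put $x=s/\alpha$. Then
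$A\leq\alpha-(\alpha-s)^2/\alpha=s(2-x)$, and the left-hand side is at most
\begin{equation*}
  \alpha\Big(\frac{x(2-x)}{2}+\frac{(2-x)^2}{4}\Big)
    =\alpha\Big(1-\frac{x^2}{4}\Big).
\end{equation*}
This settles the finite orders. The case $\alpha=\infty$ follows because
$I_\infty\geq I_\alpha$ for all $\alpha$, and because
$\avg{J}{\alpha}\to\avg{J}{\infty}$ by boundedness of $J$.
\end{IEEEproof}

Theorem~\ref{thm:upper} and Corollary~\ref{cor:half} establish
\eqref{eqn:mainlarge}.

\section{Orders Smaller than One}\label{sec:small}

For $\alpha<1$ a single signal-to-noise ratio suffices. We derive the two
halves of \eqref{eqn:mainsmall} from inequalities that are valid at all finite
positive orders.

\subsection{Trading Order for Noise}

According to \eqref{eqn:normal}, the divergence between two normal
distributions stays the same if the order and the noise variance are
multiplied by a common factor. For the information of order $\alpha$, this
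invariance becomes monotonicity. Let $\nu_c$ denote the distribution of $cX$.

\begin{theorem}[Monotonicity]\label{thm:trade}
For any input distribution $\nu$, the function
$\alpha\mapsto I_\alpha(\nu_{1/\sqrt\alpha})$ is nonincreasing on
$(0,\infty)$. In particular, $I_\alpha(\nu)\geq J(\alpha)$ for
$\alpha\in(0,1]$.
\end{theorem}

This is a consequence of reverse hypercontractivity, which has been applied to
coding converses in \cite{LiuVanHandelVerdu2020} and to the comparison of
affinities with second moments in Gaussian detection in \cite{Blocks2026}.

\begin{lemma}[Borell \cite{Borell1982}]\label{lem:borell}
Let $U$ and $V$ be jointly normal vectors, each with distribution $P_0$, and
with cross-covariance $cI_n$ for some $c\geq0$. If $b\leq a<1$ and
$c^2\leq(1-a)/(1-b)$, then for any nonnegative integrable $g$
\begin{equation*}
  \big\|\E[g(U)\mid V]\big\|_b\geq\|g(U)\|_a.
\end{equation*}
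\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:trade}]
After rescaling the output, $I_\alpha(\nu_{1/\sqrt\alpha})$ is the infimum
over $Q$ of $\sum_\theta\nu(\theta)D_\alpha(\normal(\theta,\alpha I_n)\|Q)$.
Let $\beta>\alpha$, and let $Q'$ be the convolution of $Q$ with
$\normal(0,(\beta-\alpha)I_n)$. It is enough to show, for every $\theta$, that
\begin{equation}\label{eqn:singleton}
  D_\beta\big(\normal(\theta,\beta I_n)\|Q'\big)
    \leq D_\alpha\big(\normal(\theta,\alpha I_n)\|Q\big).
\end{equation}
Let $Y\sim\normal(\theta,\alpha I_n)$ have density $p$, and let $Y'$, with
density $p'$, be obtained from $Y$ by adding independent noise with
distribution $\normal(0,(\beta-\alpha)I_n)$. By Bayes' rule,
\begin{equation*}
  \frac{q'(Y')}{p'(Y')}\geq\E\Big[\frac{q(Y)}{p(Y)}\Bigm|Y'\Big],
\end{equation*}
where the difference is due to the singular part of $Q$. The standardized
versions of $Y$ and $Y'$ have cross-covariance $\sqrt{\alpha/\beta}\,I_n$. So
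\eqref{eqn:singleton} follows from \eqref{eqn:powermean} and
Lemma~\ref{lem:borell} with $a=1-\alpha$ and $b=1-\beta$. The last claim of
the theorem is obtained by comparing the orders $\alpha$ and $1$ for the input
distribution $\nu_{\sqrt\alpha}$.
\end{IEEEproof}

\subsection{Relation to Rate-Distortion Theory}

Define
\begin{equation*}
  K_\nu(t)=\inf_\mu\E\Big[-\ln\int\e^{-t|X-v|^2/2}\der\mu(v)\Big],
\end{equation*}
where $\mu$ ranges over all distributions on $\reals^n$. This quantity
involves only distances. It is the familiar Lagrangian form of the
rate-distortion function of $\nu$ under squared error \cite{Berger1971}.

\begin{theorem}[Rate-Distortion]\label{thm:distortion}
For any input distribution $\nu$ and any $\alpha,t\in(0,\infty)$,
\begin{equation*}
  I_\alpha(\nu)\leq K(\alpha)\qquad\text{and}\qquad
  J(t)\leq K(t)\leq\tfrac{\e}{\e-1}J(t).
\end{equation*}
\end{theorem}

The inequality $J\leq K$ is the mixture bound of Haussler and Opper
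\cite{HausslerOpper1997}.

\begin{IEEEproof}
Take $Q=\int P_v\der\mu(v)$. Power means of order less than $1$ are concave on
positive functions, so \eqref{eqn:powermean} and \eqref{eqn:normal} give
\begin{equation*}
  \e^{-D_\alpha(P_\theta\|Q)}
    =\Big\|\int\frac{p_v}{p_\theta}\der\mu(v)\Big\|_{1-\alpha}
    \geq\int\Big\|\frac{p_v}{p_\theta}\Big\|_{1-\alpha}\der\mu(v)
    =\int\e^{-\alpha|\theta-v|^2/2}\der\mu(v).
\end{equation*}
Hence $I_\alpha(\nu)\leq K(\alpha)$. The case of order $1$ and input
distribution $\nu_{\sqrt t}$ is $J(t)\leq K(t)$.

For the last inequality, let $s\geq0$ and let $\mu$ be the distribution of
$U=\E[X\mid\sqrt s\,X+Z]$. We apply the integral form of \eqref{eqn:gibbs},
with $\mu$ in place of $\nu$ and the conditional distribution of $U$ given $X$
in place of $\rho$. Together with data processing and \eqref{eqn:immse}, this
shows that
\begin{equation*}
  K(t)\leq I(X;U)+\tfrac t2\E|X-U|^2\leq J(s)+tJ'(s).
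\end{equation*}
After multiplication by $\e^{s/t}/t$, the right-hand side becomes the
derivative of $\e^{s/t}J(s)$ with respect to $s$. Integrating over
$s\in[0,t]$, we find that $(\e-1)K(t)\leq\e J(t)$.
\end{IEEEproof}

Theorems~\ref{thm:trade} and \ref{thm:distortion} imply
\eqref{eqn:mainsmall}, so the proof of Theorem~\ref{thm:main} is complete.

\section{Minimax Results}\label{sec:minimax}

\subsection{Channel Capacity and Minimax Redundancy}

Maximizing over the input distribution gives the minimax redundancy of an
arbitrary set of means. It may be expressed either through Shannon information
or through distances alone.

\begin{theorem}[R\'enyi Capacity]\label{thm:capacity}
Let $\Theta\subseteq\reals^n$, and let $\nu$ range over the input
distributions on $\Theta$. Then \eqref{eqn:mainlarge} and
\eqref{eqn:mainsmall} remain true if $I_\alpha(\nu)$ is replaced by
$R_\alpha(\Theta)$ and $\avg{J_\nu}{\alpha}$ by
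$\sup_\nu\avg{J_\nu}{\alpha}$. Moreover, for all $\alpha\in(0,\infty]$,
\begin{equation}\label{eqn:metric}
  R_\alpha(\Theta)\leq\sup_\nu\avg{K_\nu}{\alpha}
    \leq\frac{2\e}{\e-1}R_\alpha(\Theta).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:main} and
Proposition~\ref{prop:minimax}. For $\alpha\leq1$,
Theorem~\ref{thm:distortion} states that
$I_\alpha(\nu)\leq\avg{K_\nu}{\alpha}$. For $\alpha>1$ the same holds by
\eqref{eqn:mainlarge} and $J_\nu\leq K_\nu$. In the other direction, every
positive order satisfies
\begin{equation*}
  \avg{K_\nu}{\alpha}\leq\tfrac{\e}{\e-1}\avg{J_\nu}{\alpha}
    \leq\tfrac{2\e}{\e-1}I_\alpha(\nu).
\end{equation*}
Taking suprema over $\nu$ proves \eqref{eqn:metric}.
\end{IEEEproof}

The constant in \eqref{eqn:metric} is less than $3.17$. If $\mu$ is chosen to
be uniform on the centres of a cover of $\Theta$, one obtains
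\begin{equation}\label{eqn:cover}
  K_\nu(t)\leq\inf_{r>0}\big\{\ln N(\Theta,r)+\tfrac12tr^2\big\}.
\end{equation}
Thus $R_\alpha(\Theta)$ is at most the average \eqref{eqn:average} of the
right-hand side. At $\alpha=1$ this is the bound of Yang and Barron
\cite{YangBarron1999}, and at $\alpha=\infty$ it is an entropy integral for
the minimax regret.

\begin{corollary}[Cutoff Rate]\label{cor:threedB}
For any $\Theta\subseteq\reals^n$, the function
$\alpha\mapsto R_\alpha(\Theta/\sqrt\alpha)$ is nonincreasing on $(0,\infty)$.
In particular, \eqref{eqn:threedB} holds.
\end{corollary}

\begin{IEEEproof}
Combine Theorem~\ref{thm:trade} with Proposition~\ref{prop:minimax}. The first
inequality in \eqref{eqn:threedB} holds because $D_{1/2}\leq D_1$.
\end{IEEEproof}

\subsection{Suprema of Gaussian Processes}

In this subsection $\Theta$ may be a subset of any real Hilbert space. Each
finite subset $F$ spans a Euclidean space, in which $W(F)$ and the functions
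$J_\nu$ are defined as before, and we let $W(\Theta)$ be the supremum of
$W(F)$. The random variables of a centred Gaussian process form such a set in
$L^2$, and $W(\Theta)$ is then the expected supremum of the process.

\begin{theorem}[Gaussian Width]\label{thm:width}
The inequalities \eqref{eqn:width} hold for any subset $\Theta$ of a real
Hilbert space, with $\nu$ ranging over the finitely supported distributions on
$\Theta$.
\end{theorem}

\begin{IEEEproof}
All terms are suprema over finite subsets, so we may assume that $\Theta$ is a
finite subset of $\reals^n$. Shtarkov's formula \cite{Shtarkov1987} states
that $R_\infty(\Theta)=\ln\int\max_\theta p_\theta\der y$. Hence, as
$\varepsilon\downarrow0$,
\begin{equation*}
  R_\infty(\varepsilon\Theta)
    =\ln\E\exp\max_{\theta\in\Theta}
      \big(\varepsilon\,\theta\cdot Z-\tfrac12\varepsilon^2|\theta|^2\big)
    =\varepsilon W(\Theta)+O(\varepsilon^2).
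\end{equation*}
On the other hand,
\begin{equation*}
  \avg{J_{\nu_\varepsilon}}{\infty}
    =\varepsilon\int_0^{1/\varepsilon}J_\nu(\sigma^{-2})\der\sigma
    =\varepsilon\int_0^\infty J_\nu(\sigma^{-2})\der\sigma+O(\varepsilon^2),
\end{equation*}
where the error term is uniform in $\nu$ by \eqref{eqn:trivial}. Now apply
Theorem~\ref{thm:capacity} to $\varepsilon\Theta$, divide by $\varepsilon$,
and pass to the limit.
\end{IEEEproof}

By \eqref{eqn:immse}, the integral in \eqref{eqn:width} equals
$\int_0^\infty m(s^2)\der s$, which is the form in which it appears in
\cite{Zadik2026}.

Let $B(\theta,r)$ denote the closed ball of radius $r$ around $\theta$. In the
next theorem, the centres of the covering balls and the mass of $\mu$ may lie
anywhere in the Hilbert space.

\begin{theorem}[Dudley's and Fernique's Bounds]\label{thm:dudley}
Any subset $\Theta$ of a real Hilbert space satisfies \eqref{eqn:dudley}, and
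for any Borel probability measure $\mu$
\begin{equation}\label{eqn:fernique}
  W(\Theta)\leq2\sqrt2\,\sup_{\theta\in\Theta}\int_0^\infty
    \sqrt{\ln\frac{1}{\mu(B(\theta,r))}}\der r.
\end{equation}
In neither inequality can $2\sqrt2$ be replaced by a smaller universal
constant, even if $\Theta$ is finite and the centres and $\mu$ are confined to
$\Theta$.
\end{theorem}

We need one more lemma.

\begin{lemma}\label{lem:calculus}
For any nonincreasing function $h\colon(0,\infty)\to[0,\infty]$,
\begin{equation*}
  \int_0^\infty\inf_{r>0}\Big\{h(r)+\frac{r^2}{2\sigma^2}\Big\}\der\sigma
    \leq2\sqrt2\int_0^\infty\sqrt{h(r)}\der r.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may assume that the right-hand side is finite, so that $h$ is finite. Let
$r_\sigma$ be the infimum of all $r>0$ for which $h(r)\leq r^2/(2\sigma^2)$.
Letting $r\downarrow r_\sigma$ shows that the integrand on the left is at most
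$r_\sigma^2/\sigma^2$. If $0<r<r_\sigma$, then $\sigma>r/\sqrt{2h(r)}$. Hence,
by Tonelli's theorem,
\begin{equation*}
  \int_0^\infty\frac{r_\sigma^2}{\sigma^2}\der\sigma
    =\int_0^\infty2r\int_{\{\sigma\mid r_\sigma>r\}}
      \frac{\mathrm{d}\sigma}{\sigma^2}\der r
    \leq\int_0^\infty2\sqrt{2h(r)}\der r,
\end{equation*}
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dudley}]
Fix a finitely supported $\nu$ on $\Theta$. Orthogonal projection onto the
span of its support does not increase the distance to any support point, so
the centres and $\mu$ may be projected onto this span. Now
\eqref{eqn:dudley} follows from Theorem~\ref{thm:width}, the inequality
$J_\nu\leq K_\nu$, the bound \eqref{eqn:cover} and Lemma~\ref{lem:calculus}
with $h(r)=\ln N(\Theta,r)$.

Similarly, restricting the integral in the definition of $K_\nu$ to a ball
gives
\begin{equation*}
  J_\nu(\sigma^{-2})\leq K_\nu(\sigma^{-2})
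    \leq\E\inf_{r>0}\Big\{\ln\frac{1}{\mu(B(X,r))}+\frac{r^2}{2\sigma^2}\Big\}.
\end{equation*}
Integrating over $\sigma$ and applying Lemma~\ref{lem:calculus} for each value
of $X$, we obtain \eqref{eqn:fernique}. Optimality of the constant is shown in
Section~\ref{sec:tree}.
\end{IEEEproof}

\section{Counterexamples}\label{sec:counterexamples}

The following examples limit the extent to which the constants above can be
improved.

\subsection{The constants $1$ in Theorem~\ref{thm:main} cannot be improved}

Fix $s>0$, and let $\nu$ be uniform on $M$ orthogonal vectors of squared
length $\mathcal{E}$, where $\ln M=s^2\mathcal{E}/2$. As $M\to\infty$,
\begin{equation}\label{eqn:orthogonal}
  2J(t)/\mathcal{E}\to\min\{t,s^2\}.
\end{equation}
Indeed, the limit is an upper bound by \eqref{eqn:trivial}. If $t>s^2$, then
the signal that has the largest inner product with the output is the correct
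one with probability tending to $1$, so \eqref{eqn:orthogonal} follows from
Fano's inequality. Concavity of $J$ extends it to $t\leq s^2$.

For $\alpha\leq1$, take $\mu$ equal to $\nu$ or to a point mass at the origin.
This gives $I_\alpha(\nu)\leq K(\alpha)\leq\frac12\mathcal{E}\min\{s^2,\alpha\}$,
and hence $I_\alpha(\nu)/\avg{J}{\alpha}\to1$.

For $\alpha\in(1,\infty)$ we use that
\begin{equation*}
  D_\alpha(P\|Q)\geq D(R\|Q)-\tfrac{\alpha}{\alpha-1}D(R\|P)
\end{equation*}
whenever $D(R\|P)<\infty$ \cite[Thm~30]{VanErvenHarremoes2014}. Take
$P=P_\theta$ and $R=P_{a\theta}$, where $a$ is the point of $[1,\alpha]$ that
is nearest to $s$. Averaging over $\theta$ gives
\begin{equation*}
  I_\alpha(\nu)\geq J(a^2)-\frac{\alpha(a-1)^2}{2(\alpha-1)}\mathcal{E}.
\end{equation*}
By \eqref{eqn:orthogonal}, the right-hand side is $(A/2+o(1))\mathcal{E}$,
with $A$ as in \eqref{eqn:A}. On the other hand,
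$\avg{J}{\alpha}\leq A\mathcal{E}/2$ by \eqref{eqn:trivial}. So again
$I_\alpha(\nu)/\avg{J}{\alpha}\to1$, whatever the value of $s$. The same holds
at order $\infty$, because $I_\infty\geq I_\alpha$ and $A$ converges to the
average of $\min\{t,s^2\}$ at order $\infty$.

\subsection{The loss of $3$~dB cannot be reduced}

For $\Theta=\{-\varepsilon,\varepsilon\}$ and $\varepsilon\downarrow0$, we
have $R_1(\Theta)\sim\varepsilon^2/2$, whereas for fixed $c>0$
\begin{equation*}
  R_{1/2}(c\,\Theta)=-\ln\frac{1+\e^{-c^2\varepsilon^2/2}}{2}
    \sim\frac{c^2\varepsilon^2}{4}.
\end{equation*}
Thus \eqref{eqn:threedB} fails if $\sqrt2$ is replaced by any smaller number.

\subsection{The constant $2\sqrt2$ cannot be reduced}\label{sec:tree}

We use a generalized random energy model \cite{Derrida1985}. Fix $c\in(0,1)$
and a depth $d$, and let $L\to\infty$. Consider a rooted tree in which, for
$j=1,\ldots,d$, each vertex at depth $j-1$ has
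$M_j=\lceil\exp(Lc^{-2j})\rceil$ children. Assign mutually orthogonal vectors
to the edges, of length $c^j$ for an edge that ends at depth $j$. Identify
each vertex with the sum of the vectors on its path from the root, and let
$\Theta$ be the set of all vertices.

Descend from the root by always choosing the edge that has the largest inner
product with $Z$. The maximum of $M$ independent standard normal variables has
mean $(1+o(1))\sqrt{2\ln M}$, so
\begin{equation*}
  W(\Theta)\geq(1+o(1))\sum_{j=1}^dc^j\sqrt{2Lc^{-2j}}=(1+o(1))\,d\sqrt{2L}.
\end{equation*}

Let $\mu$ spread mass $1/(d+1)$ uniformly over each level of the tree. For
$j=0,\ldots,d$, put
\begin{equation*}
  r_j=\frac{c^{j+1}}{\sqrt{1-c^2}},\qquad
  h_j=\ln\big((d+1)M_1\cdots M_j\big).
\end{equation*}
Then $h_0=O(1)$ and $h_j\leq Lc^{-2j}/(1-c^2)+O(1)$. Every vertex is within
distance $r_j$ of a vertex of depth at most $j$. There are at most $\e^{h_j}$
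such vertices, and each has $\mu$-mass at least $\e^{-h_j}$. Consequently,
both $\ln N(\Theta,r)$ and $\ln(1/\mu(B(\theta,r)))$ are at most $h_j$ for
$r\geq r_j$. They are at most $h_d$ for all $r>0$, and they vanish for
$r\geq2r_0$. The integrals in \eqref{eqn:dudley} and \eqref{eqn:fernique} are
therefore bounded by
\begin{equation*}
  r_0\sqrt{h_0}+\sum_{j=1}^d(r_{j-1}-r_j)\sqrt{h_j}+r_d\sqrt{h_d}
    \leq\sqrt L\Big(\frac{d}{1+c}+\frac{c}{1-c^2}\Big)+O(1).
\end{equation*}
Letting first $L$ and then $d$ tend to infinity, we see that any valid
constant is at least $\sqrt2\,(1+c)$. This tends to $2\sqrt2$ as
$c\uparrow1$. In view of the proof of Theorem~\ref{thm:dudley}, it follows
that the constant in the first inequality of \eqref{eqn:width} is optimal too.

\subsection{The constant $1/2$ cannot be raised above $2/\pi$}

Let $n=1$, let $U\sim\normal(0,v^2)$ with $v>0$, and let $X$ be the
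conditional expectation of $U$ given a finite partition of the real line. For
$Q=\normal(0,1+v)$ we have
\begin{equation*}
  D_\infty(P_\theta\|Q)=\tfrac12\ln(1+v)+\frac{\theta^2}{2v},
\end{equation*}
so $I_\infty(\nu)\leq v$. Now refine the partition so that $X\to U$ almost
surely. Lower semi-continuity of mutual information and Fatou's lemma give
\begin{equation*}
  \liminf\,\avg{J_\nu}{\infty}
    \geq\int_0^1\tfrac12\ln\Big(1+\frac{v^2}{\sigma^2}\Big)\der\sigma
    \geq v\arctan\frac1v.
\end{equation*}
Letting $v\downarrow0$ shows that the lower bound in \eqref{eqn:mainlarge}
fails at order $\infty$ for any constant larger than $2/\pi$. We expect that
this example is extremal, but we have not been able to prove it:

\begin{conjecture}\label{conj:gaussian}
For any input distribution $\nu$ and any $\alpha\in[1,\infty]$ we have
$I_\alpha(\nu)\geq\frac2\pi\avg{J_\nu}{\alpha}$.
\end{conjecture}

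\section{Summary}

For finitely supported inputs in standard Gaussian noise, we have shown that
the information of any positive order is within a factor $2$ of an explicit
average of Shannon informations. This determines the R\'enyi capacity of every
set of means within the same factor, in every dimension. The main step is
Theorem~\ref{thm:comparison}, which compares the tilted channel of order
$\alpha>1$ with the Gaussian channel at noise standard deviation $1/\alpha$.

At order $1/2$ the results bound the gap between cutoff rate and capacity by
$3$~dB. At order $\infty$ they give the expected supremum of a centred
Gaussian process within a factor $2$, and they identify $2\sqrt2$ as the best
constant in the bounds of Dudley and Fernique. Whether the factor $2$ can be
reduced to $\pi/2$, as Conjecture~\ref{conj:gaussian} would imply, remains
open.

\end{document}
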